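\documentclass[11pt]{amsart}

\title[A short proof for fixed-rank random matrices]{A short proof of the central limit theorem for the entries of a fixed-rank random matrix over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\begin{abstract}
    Fix a finite field $\mathbb{F}_q$, a nonempty proper subset $\mathcal{A}$ of it, and a positive integer $r$.
    Sanna showed that the number of entries lying in $\mathcal{A}$ of a uniformly random $m \times n$ matrix of rank $r$ over $\mathbb{F}_q$ is asymptotically normal as $m, n \to +\infty$.
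    We give a short proof of this theorem, which needs neither character sums nor higher moments.
    It rests on Hoeffding's projection method and on the fact that a nonzero linear form over $\mathbb{F}_q$ takes every value equally often.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mathbb{F}_q$ be the field with $q$ elements.
Given a set $\mathcal{A} \subseteq \mathbb{F}_q$ and a matrix $\mathbf{M}$ over $\mathbb{F}_q$, write $\ct_{\mathcal{A}}(\mathbf{M})$ for the number of entries of $\mathbf{M}$ lying in $\mathcal{A}$.
When $\mathcal{A} = \mathbb{F}_q^*$, this number is called the \emph{weight} of $\mathbf{M}$.

Migler, Morrison, and Ogle~\cite{MMO} computed the average weight of the $m \times n$ matrices of rank $r$, and suggested that the weight is asymptotically normal for fixed $q$ and $r$.
Sanna confirmed this, first for $q = 2$ with $m/n$ tending to a positive limit~\cite{San23}, and then for all $q$ and all nonempty proper subsets $\mathcal{A}$, with no condition on $m/n$~\cite{San24}.
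His general proof combines multiplicative characters, a M\"obius transform, and the evaluation of Jacobi sums.
Chan and Xiong~\cite{CX} found a second proof, which also lets $r$ grow in certain ranges.
They estimate moments of every order, by expanding them as sums over bipartite multigraphs and classifying the connected components.

Let $\gamma := |\mathcal{A}| q^{-1} - 1$ if $0 \in \mathcal{A}$, and $\gamma := |\mathcal{A}| q^{-1}$ otherwise.
Define $\mu$ and $\sigma \geq 0$ by
\begin{equation*}
    \mu := \big(|\mathcal{A}| q^{-1} - \gamma q^{-r}\big) mn
    \quad\text{and}\quad
    \sigma^2 := \gamma^2 q^{-r} (1 - q^{-r}) (m + n) mn .
\end{equation*}
If $\mathcal{A}$ is nonempty and proper, then $q^{-1} \leq |\gamma| < 1$, and so $\sigma > 0$.

Our aim is a simpler proof of the following result~\cite[Theorem~1.1]{San24}.

\begin{theorem}[Sanna]\label{thm:main}
    Let the field $\mathbb{F}_q$, the nonempty set $\mathcal{A} \subsetneq \mathbb{F}_q$, and the integer $r > 0$ be fixed.
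    If $\mathbf{M}$ is uniformly distributed among the $m \times n$ matrices of rank $r$ over $\mathbb{F}_q$, then the law of
    \begin{equation*}
        \frac{\ct_{\mathcal{A}}(\mathbf{M}) - \mu}{\sigma}
    \end{equation*}
    tends to the standard normal law as $m, n \to +\infty$.
\end{theorem}

The plan of the proof is as follows.
As in~\cite{San24} and~\cite{CX}, we replace $\mathbf{M}$ by a product $\mathbf{X}\mathbf{Y}$ of independent uniform matrices, a step that we justify by symmetry instead of by counting matrices of given rank.
Next, we subtract from the indicator of each entry its mean, the effect of the corresponding row of $\mathbf{X}$, and the effect of the corresponding column of $\mathbf{Y}$.
These effects depend only on whether the row or the column is zero, and their total is a sum of $m + n$ independent random variables, with variance exactly $\sigma^2$.
The $mn$ terms that are left over are bounded and pairwise orthogonal.
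Their sum is thus of order at most $\sqrt{mn}$ in mean square, which is negligible next to $\sigma$.

This subtraction is the projection method of Hoeffding~\cite{Hoe}, in the two-sample form that goes back to Lehmann~\cite{Leh} (see also~\cite[Chapters~11 and~12]{vdV}).
We carry it out in full and quote no result on $U$-statistics.
The main term that it produces is the one obtained with characters in~\cite[Lemma~5.4]{San24}, and the conditional probability from which we start is used in~\cite[Lemma~4]{CX} to find the mean and the variance.
What we add is the observation that this conditional probability already gives the whole theorem, since it controls the error term through orthogonality alone.

\section{General notations and definitions}

We write $\mathbb{P}$, $\mathbb{E}$, and $\mathbb{V}$ for probability, expectation, and variance, and $\mathbbm{1}[S]$ for the indicator of a statement $S$.
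The space of $s \times t$ matrices over $\mathbb{F}_q$ is $\mathbb{F}_q^{s \times t}$, and $\rk$ denotes the rank.
A limit as $m, n \to +\infty$ is taken along an arbitrary sequence of pairs $(m, n)$ with $\min(m, n) \to +\infty$, and we always assume that $r \leq \min(m, n)$.

Throughout, $\mathbf{M}$ is as in Theorem~\ref{thm:main}, while $\mathbf{X} \in \mathbb{F}_q^{m \times r}$ and $\mathbf{Y} \in \mathbb{F}_q^{r \times n}$ are independent and uniformly distributed.
The rows $\mathbf{x}_1, \dots, \mathbf{x}_m$ of $\mathbf{X}$ and the columns $\mathbf{y}_1, \dots, \mathbf{y}_n$ of $\mathbf{Y}$ are then independent uniform vectors of $\mathbb{F}_q^r$, and the $(i, j)$ entry of $\mathbf{X}\mathbf{Y}$ is $\mathbf{x}_i \cdot \mathbf{y}_j$.

\section{Preliminaries}

A nonzero linear form on $\mathbb{F}_q^r$ has $q$ fibers of equal size.
Hence, the dot product of a fixed nonzero vector with a uniform vector is uniform in $\mathbb{F}_q$.
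We use this fact twice, the first time in passing from $\mathbf{M}$ to $\mathbf{X}\mathbf{Y}$ (cf.~\cite[Lemma~4.2]{San24} and~\cite[Lemma~2]{CX}).

\begin{lemma}\label{lem:product}
    For every $\mathcal{B} \subseteq \mathbb{F}_q^{m \times n}$, we have that
    \begin{equation*}
        \big|\mathbb{P}[\mathbf{M} \in \mathcal{B}] - \mathbb{P}[\mathbf{X}\mathbf{Y} \in \mathcal{B}]\big| \leq q^{r - m} + q^{r - n} .
    \end{equation*}
\end{lemma}
\begin{proof}
    If $\mathbf{P}$ and $\mathbf{Q}$ are fixed invertible matrices, then $(\mathbf{P}\mathbf{X})(\mathbf{Y}\mathbf{Q})$ has the same law as $\mathbf{X}\mathbf{Y}$.
    Any two $m \times n$ matrices of rank $r$ are related by a map $\mathbf{N} \mapsto \mathbf{P}\mathbf{N}\mathbf{Q}$ of this kind, so they are equally likely values of $\mathbf{X}\mathbf{Y}$.
    Thus $\mathbf{X}\mathbf{Y}$, conditioned on having rank $r$, has the law of $\mathbf{M}$, and the difference to be bounded is at most $\mathbb{P}[\rk(\mathbf{X}\mathbf{Y}) \neq r]$.

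    If $\rk(\mathbf{X}\mathbf{Y}) \neq r$, then $\mathbf{X}$ is not injective or $\mathbf{Y}$ is not surjective, so that $\mathbf{X}\mathbf{v} = \mathbf{0}$ or $\mathbf{v}^{\top}\mathbf{Y} = \mathbf{0}$ for some nonzero $\mathbf{v} \in \mathbb{F}_q^r$.
    For each such $\mathbf{v}$, these two events have probabilities $q^{-m}$ and $q^{-n}$.
    Summing over $\mathbf{v}$ gives the claim.
\end{proof}

From probability theory we need only the following textbook form of the central limit theorem.

\begin{lemma}\label{lem:clt}
    For each $k \geq 1$, let $S_k$ and $T_k$ be real random variables on a common probability space.
    Suppose that $\mathbb{V}[S_k] = 1$ and that $S_k$ is a finite sum of independent random variables, each with mean $0$ and absolute value at most $\varepsilon_k$.
    If $\varepsilon_k \to 0$ and $\mathbb{E}[T_k^2] \to 0$, then the law of $S_k + T_k$ tends to the standard normal law.
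\end{lemma}
\begin{proof}
    Since $\varepsilon_k \to 0$, Lindeberg's condition holds trivially, and the law of $S_k$ tends to the standard normal law~\cite[Proposition~2.27]{vdV}.
    By Markov's inequality, $T_k \to 0$ in probability, so adding $T_k$ does not change the limit (Slutsky's lemma~\cite[Lemma~2.8]{vdV}).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Put $p := |\mathcal{A}| q^{-1} - \gamma q^{-r}$ and $\tau^2 := \gamma^2 q^{-r} (1 - q^{-r})$, so that $\mu = pmn$ and $\sigma^2 = \tau^2 (m + n) mn$.
Define
\begin{equation*}
    \xi_i := \gamma \big(q^{-r} - \mathbbm{1}[\mathbf{x}_i = \mathbf{0}]\big)
    \quad\text{and}\quad
    \eta_j := \gamma \big(q^{-r} - \mathbbm{1}[\mathbf{y}_j = \mathbf{0}]\big) .
\end{equation*}
These $m + n$ random variables are independent, with mean $0$, variance $\tau^2$, and absolute value at most $1$.
Setting
\begin{equation*}
    e_{i,j} := \mathbbm{1}[\mathbf{x}_i \cdot \mathbf{y}_j \in \mathcal{A}] - p - \xi_i - \eta_j
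\end{equation*}
and summing over $i$ and $j$, we obtain
\begin{equation}\label{equ:split}
    \ct_{\mathcal{A}}(\mathbf{X}\mathbf{Y}) - \mu = L + R,
    \quad\text{where}\quad
    L := n \sum_{i = 1}^m \xi_i + m \sum_{j = 1}^n \eta_j
    \quad\text{and}\quad
    R := \sum_{i = 1}^m \sum_{j = 1}^n e_{i,j} .
\end{equation}

\begin{lemma}\label{lem:error}
    We have that $\mathbb{E}[R^2] \leq 9mn$.
\end{lemma}
\begin{proof}
    Given $\mathbf{x}_i$, the entry $\mathbf{x}_i \cdot \mathbf{y}_j$ is uniform in $\mathbb{F}_q$ if $\mathbf{x}_i \neq \mathbf{0}$, and it is zero otherwise.
    Since $\mathbbm{1}[0 \in \mathcal{A}] = |\mathcal{A}| q^{-1} - \gamma$, it follows that
    \begin{equation*}
        \mathbb{P}[\mathbf{x}_i \cdot \mathbf{y}_j \in \mathcal{A} \mid \mathbf{x}_i]
        = |\mathcal{A}| q^{-1} - \gamma \, \mathbbm{1}[\mathbf{x}_i = \mathbf{0}]
        = p + \xi_i .
    \end{equation*}
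    As $\mathbb{E}[\eta_j \mid \mathbf{x}_i] = 0$, we get that $\mathbb{E}[e_{i,j} \mid \mathbf{x}_i] = 0$.
    In other words, $e_{i,j}$ averages to zero over $\mathbf{y}_j$ and, by symmetry, also over $\mathbf{x}_i$.

    If $(i, j) \neq (i', j')$, then at least one of $\mathbf{x}_i$ and $\mathbf{y}_j$ does not occur in $e_{i',j'}$.
    Averaging over that vector first shows that $\mathbb{E}[e_{i,j} \, e_{i',j'}] = 0$.
    Hence $\mathbb{E}[R^2] = \sum_{i,j} \mathbb{E}[e_{i,j}^2]$.
    Finally, $p = \mathbb{P}[\mathbf{x}_i \cdot \mathbf{y}_j \in \mathcal{A}]$ lies in $[0, 1]$, so that $|e_{i,j}| \leq 3$.
\end{proof}

The variance of $L$ is $(n^2 m + m^2 n) \tau^2 = \sigma^2$.
Thus $L / \sigma$ has variance $1$, and it is a sum of $m + n$ independent random variables of mean $0$, each of absolute value at most $\max(m, n) / \sigma$.
Moreover, using Lemma~\ref{lem:error} for the second inequality, we have that
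\begin{equation}\label{equ:bounds}
    \frac{\max(m, n)^2}{\sigma^2} \leq \frac1{\tau^2 \min(m, n)}
    \quad\text{and}\quad
    \mathbb{E}\big[(R / \sigma)^2\big] \leq \frac{9}{\tau^2 (m + n)} .
\end{equation}
Both bounds tend to $0$ as $m, n \to +\infty$, because $\tau^2 > 0$ is fixed.
By~\eqref{equ:split} and Lemma~\ref{lem:clt}, the law of $(\ct_{\mathcal{A}}(\mathbf{X}\mathbf{Y}) - \mu) / \sigma$ tends to the standard normal law.
By Lemma~\ref{lem:product}, replacing $\mathbf{X}\mathbf{Y}$ with $\mathbf{M}$ changes the distribution function by at most $q^{r - m} + q^{r - n}$, which tends to $0$.
This proves Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rmk:growing-r}
    With $q$ and $\mathcal{A}$ still fixed, the same proof allows $r$ to vary, provided that $q^r = o(\min(m, n))$.
    Indeed, $\tau^2 \geq q^{-r-2} / 2$, so the bounds in~\eqref{equ:bounds} still tend to $0$, and so does $q^{r - m} + q^{r - n} \leq 2q^r / \min(m, n)$.
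    This recovers case~(i) of~\cite[Theorem~1]{CX}, where the normalizing variance is asymptotic to $\sigma^2$.
    Our argument does not cover the other two cases of that theorem, in which $q^r / (m + n) \to +\infty$ and $R$ is the dominant term in~\eqref{equ:split}.
\end{remark}

\end{document}
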